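\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nv}{N_{\rm v}}
\newcommand{\Nr}{N_{\rm r}}
\newcommand{\Nf}{N_{\rm f}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\title{Stochastic Multi-level Composition Optimization with and without Forward-Mode Products: Optimal Width-Dependent Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a composition of $T$ functions can be computed from reverse-mode Jacobian products alone. When the inner values are noisy, linearized averaging methods also use forward-mode products. We determine what these products are worth. Suppose that each level has at most $D$ noisy output coordinates, where $D\gtrsim\log(1/\epsilon)$, and that Jacobian products are exact. Without forward products, finding an $\epsilon$-stationary point takes $\Theta(\min\{D,\epsilon^{-2}\}^{3/4}\epsilon^{-2})$ oracle calls. With them, it takes $\Theta(\epsilon^{-2})$. More generally, given $\Nf$ forward and $\Nr\gtrsim\epsilon^{-2}$ reverse products, the optimal number of value samples is of order
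\[
\epsilon^{-2}+\min\big\{\epsilon^{-7/2},\ \epsilon^{-8}(\Nf+\Nr/D)^{-3}\big\}.
\]
Thus one forward product is worth $D$ reverse products, up to a constant. We also obtain the optimal trade-off for noisy Jacobians. All exponents are independent of $T\ge2$. The lower bounds hold for all randomized algorithms, already when the value noise is additive and Gaussian.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in X}\big\{F(x)=f_1\circ\cdots\circ f_T(x)\big\},
\end{equation}
where $T\ge2$, the maps $f_i:\R^{d_i}\to\R^{d_{i-1}}$ are smooth, $d_0=1$, and $X$ is closed and convex. We write $\nabla f_i$ for the transposed Jacobian. An algorithm sees $f_i(y)$ and $\nabla f_i(y)$ only through unbiased samples $G_i(y)$ and $J_i(y)$.

Yang, Wang and Fang \cite{YWF} solved \eqref{eq:prob} at a rate that deteriorates with $T$. Balasubramanian, Ghadimi and Nguyen \cite{BGN} then proposed two methods with level-independent rates. Their first method extends \cite{GRW} and tracks the value of level $i$ by a moving average $w_i^k$, with a complexity bound of order $\epsilon^{-6}$. Their second method follows \cite{Rus} in adding the correction $J_i^\top(w_{i+1}^{k+1}-w_{i+1}^k)$ to this average, with a bound of order $\epsilon^{-4}$.

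The two methods differ in a respect that the usual oracle model does not record. The first needs only products $J_ib$, which are the steps of backpropagation, or \emph{reverse-mode} differentiation. The correction in the second is a product $J_i^\top a$, a step of \emph{forward-mode} differentiation. With exact values, a gradient method has no use for such a product. This suggests the following question: \emph{when the values are noisy, how much does an algorithm lose by having backpropagation alone, and how many forward products make up the loss?}

\medskip
\textbf{Main contributions.} Let $\Nv$, $\Nr$ and $\Nf$ be the budgets of value samples, reverse products and forward products. Let each level have at most $D$ noisy output coordinates, and let $\hat\sigma^2$ bound the variance of the Jacobians. Define
\begin{equation}\label{eq:Psi}
M=\Nf+\frac{\Nr}{D},\qquad
\Psi(\epsilon,M)=\frac1{\epsilon^2}+\min\Big\{\frac1{\epsilon^{7/2}},\ \frac1{\epsilon^8M^3}+\frac{\hat\sigma^2}{\epsilon^6M}\Big\},
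\end{equation}
where the minimum equals $\epsilon^{-7/2}$ if $M=0$.
\begin{itemize}
\item We give one method that uses $\mathcal O(\Psi(\epsilon,M))$ value samples for every $\Nf$, provided that $\Nr\gtrsim\epsilon^{-2}+\hat\sigma^2\epsilon^{-4}$. The latter is the number of gradients used by single-level stochastic gradient descent (Theorem~\ref{thm:upper}).
\item Every randomized algorithm needs $\Omega(\Psi(\epsilon,M))$ value samples once $D\gtrsim\log(1/\epsilon)$ (Theorem~\ref{thm:lower}). In particular, the obvious simulation of a forward product by $D$ reverse products cannot be improved, even when amortized over a whole run.
\item For exact Jacobians, the optimal total number of calls without forward products exceeds the optimal number with them by a factor of order $\min\{D,\epsilon^{-2}\}^{3/4}$ (Theorem~\ref{thm:total} and Table~\ref{tab}).
\end{itemize}

The term $\epsilon^{-8}M^{-3}$ has a simple interpretation. The iterates travel a distance of order $1/\epsilon$, so $M$ forward products leave gaps of length $h=1/(\epsilon M)$. Within each gap, an inner function can deviate unnoticed by $h^2$. These deviations accumulate like a random walk and reach $\epsilon$ after $\epsilon^2/h^4$ gaps. The value must then be measured again, at a cost of $\epsilon^{-2}$ samples. The main work is to show that no algorithm can avoid this tracking task.

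\medskip
\textbf{Comparisons to related works.} The best guarantee known to us under bounded variance is $\mathcal O(\epsilon^{-4})$. Jiang et al.\ \cite{Jiang} recently obtained it with a mini-batch method that needs only reverse products, and with a clipped linearized method. They also raise a dependence issue in the analysis of \cite{BGN}; we rely on neither analysis. The order $\epsilon^{-4}$ is optimal for the total number of calls when the gradient noise is of constant size \cite{ACDFSW}, but these upper bounds remain of order $\epsilon^{-4}$ when $\hat\sigma=0$. Variance-reduced methods such as \cite{ZX} evaluate one sample at several points, which the online model considered here does not allow.

Products with a matrix and with its transpose have been separated for matrix games \cite{KS} and for linear systems \cite{DEM}. In stochastic bilevel optimization, the optimal complexity without Hessian-vector products is $\epsilon^{-6}$ \cite{Wu}. We are not aware of a published separation of the two modes for \eqref{eq:prob}, where the missing product is not needed to form the gradient.

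Several ingredients of our method are known. Extrapolated value queries appear in \cite{WLF,YWF}, and their analogue for gradients gives the exponent $7/2$ under a Lipschitz Hessian \cite{CM}. Integration of derivative products along the path, with occasional restarts, is used for gradients in \cite{ACDFSS}. The stratified random nodes are those of \cite{Haber}, and the normalized projected step is that of \cite{ZX}. Our lower bound uses chains of hidden directions \cite{WS,CDHS,ACDFSW} and the idea of independent small bumps from lower bounds for integration \cite{Bakh}. Its new element is a chain in which each link is opened by the endpoint of a hidden random walk in $\R^D$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}\hline
 & Without forward products & With forward products\\\hline
Bounds in \cite{BGN} & $\mathcal O(\epsilon^{-6})$ & $\mathcal O(\epsilon^{-4})$\\\hline
Bounds in \cite{Jiang} & $\mathcal O(\epsilon^{-4})$ & $\mathcal O(\epsilon^{-4})$\\\hline
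Theorem~\ref{thm:total} & $\Theta(\min\{D,\epsilon^{-2}\}^{3/4}\epsilon^{-2})$ & $\Theta(\epsilon^{-2})$\\\hline
\end{tabular}
\caption{Total number of calls for noisy values and exact Jacobians, with $D\gtrsim\log(1/\epsilon)$. The constants depend on $T$.}
\label{tab}
\end{table}

\subsection{Motivating Applications}
Exact Jacobians and noisy values occur together whenever the noise is additive, that is, $G_i(y)=f_i(y)+\xi$. Examples are layers with noisy activations, and measured systems whose sensitivities come from an adjoint code. Here $D$ is the width of a layer, and our results quantify the gain from also implementing the forward product. In other models most coordinates are passed on exactly. The risk-averse problem in \cite{BGN}, for instance, has the level $x\mapsto(x,\E[U(x,\xi)])$. If $U$ is a vector of $D$ losses, this level has $D$ noisy coordinates, whatever the dimension of $x$.

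\subsection{Organization}
Section~\ref{sec:upper} presents the method and its analysis. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Multi-level Intermittently Linearized Stochastic Gradient Method}\label{sec:upper}
Each oracle call names a level $i$ and a point $y\in\R^{d_i}$. A \emph{value call} returns $G_i(y)$. A \emph{reverse call} returns $J_i(y)b$ for a chosen vector $b$, and a \emph{forward call} returns $J_i(y)^\top a$ for a chosen vector $a$. We write $\bar G_q(y)$ for the average of $q$ value calls at $y$.

The method has two parameters $m\le\bar m$, both in $\{1,2,4,\dots\}$. They determine
\[
N=\bar m^4,\qquad \eta=N^{-1/2},\qquad P=N/m^3,\qquad \ell=\min\{m\eta,\ (m\eta)^3/\hat\sigma^2\},
\]
with $\ell=m\eta$ if $\hat\sigma=0$. Note that $m$ divides $P$ and $P$ divides $N$. Algorithm~\ref{alg:track} tracks the value of one level, whose index we omit. Algorithm~\ref{alg:main} runs a copy of it at every inner level.

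\begin{algorithm}[ht]
\caption{Step $k$ of the value tracker}\label{alg:track}
\begin{algorithmic}
\STATE \textbf{Input:} a point $y^k$. In (b) and (c), the added term is zero if $a=0$.
\STATE (a) If $P\mid k$, set $w^k=\bar G_N(y^k)$.
\STATE (b) If $P\nmid k$ and $m\mid k$, let $a=y^k-y^{k-m}$ and $q=\lceil\|a\|/\ell\rceil$. Draw independent uniform $\theta_j\in[0,1]$ and set
\[
w^k=w^{k-m}+\frac1q\sum_{j=1}^qJ\Big(y^{k-m}+\frac{j-\theta_j}{q}\,a\Big)^{\!\top}a .
\]
\STATE (c) If $m\nmid k$, let $a=y^k-y^{k-1}$ and $\lambda=\min\{1,m\|a\|\}$, and set
\[
w^k=w^{k-1}+\lambda\big[\bar G_{m^3}(y^{k-1}+a/\lambda)-\bar G_{m^3}(y^{k-1})\big].
\]
\STATE \textbf{Output:} $w^k$, with its noiseless coordinates overwritten by one value call at $y^k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Multi-level Intermittently Linearized Stochastic Gradient Method}\label{alg:main}
\begin{algorithmic}
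\FOR{$k=0,\dots,N-1$}
\STATE 1. Set $w_{T+1}^k=x^k$. For $i=T,\dots,2$, obtain $w_i^k$ from the tracker of level $i$ with input $w_{i+1}^k$.
\STATE 2. Set $p_0=1$. For $i=1,\dots,T$, let $p_i$ be the average of $\lceil1+\hat\sigma^2N\rceil$ reverse calls $J_i(w_{i+1}^k)p_{i-1}$. Set $z^k=p_T$.
\STATE 3. Set $d^k=\Pi_X(x^k-z^k)-x^k$, $\tau_k=\min\{1,\eta/\|d^k\|\}$ and $x^{k+1}=x^k+\tau_kd^k$.
\ENDFOR
\STATE \textbf{Output:} $(x^k,z^k)$ for a uniformly random $k\in\{0,\dots,N-1\}$.
\end{algorithmic}
\end{algorithm}

Here $\Pi_X$ is the Euclidean projection. Step (b) is the linear correction of \cite{BGN,Rus}, made unbiased by random nodes and applied only every $m$ iterations. Step (c) bridges the iterations in between by finite differences. If $m=\bar m$, then $P=m$ and step (b) never occurs. We analyze the method under the following assumptions, in which $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm.

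\begin{assumption}\label{as:smooth}
Each $f_i$ and each $\nabla f_i$ is $L$-Lipschitz on $\R^{d_i}$. The starting point $x^0\in X$ satisfies $F(x^0)-\inf_XF\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:oracle}
Every call uses a fresh sample, whose law depends only on the level and the point. The samples satisfy
\begin{align*}
\E G_i(y)&=f_i(y), & \E\|G_i(y)-f_i(y)\|^2&\le\sigma^2,\\
\E J_i(y)&=\nabla f_i(y), & \E\|J_i(y)-\nabla f_i(y)\|_F^2&\le\hat\sigma^2 .
\end{align*}
For each $i$, the noise $G_i(y)-f_i(y)$ vanishes outside a fixed, known set of at most $D$ coordinates.
\end{assumption}

We fix $T\ge2$ and $L,\Delta,\sigma>0$, and allow any $\hat\sigma\in[0,\sigma]$. The constants $c,C>0$ may change from line to line. They, and the constants in asymptotic notation, depend only on $T,L,\Delta,\sigma$. Unlike \cite{BGN}, we do not bound $\|\nabla f_i\|_F$, which grows with the dimension even for the identity map. Proposition~\ref{prop:frob} treats the smaller class in which it is bounded. We use the stationarity criterion of \cite{GRW,BGN}.

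\begin{definition}\label{def:solve}
An algorithm reaches accuracy $\epsilon$ with budgets $(\Nv,\Nr,\Nf)$ if the following holds on every instance, of any dimensions, that satisfies Assumptions~\ref{as:smooth} and~\ref{as:oracle}. Its expected numbers of value, reverse and forward calls are at most $\Nv$, $\Nr$ and $\Nf$, and its output $(\bar x,\bar z)$ satisfies
\[
\E\big(\|\Pi_X(\bar x-\bar z)-\bar x\|^2+\|\bar z-\nabla F(\bar x)\|^2\big)^{1/2}\le\epsilon .
\]
\end{definition}

Write $\rms{Y}=(\E\|Y\|^2)^{1/2}$. The first lemma requires only a second moment of the input increments. This is what allows us to apply it level after level.

\begin{lemma}\label{lem:track}
Let Algorithm~\ref{alg:track} be run on a level $f$ with adaptively chosen inputs $y^0,\dots,y^{N-1}$ such that $\rms{y^k-y^{k-1}}\le A\eta$ for all $k$. Then
\[
\rms{w^k-f(y^k)}\le A'\eta,\qquad A'=\sigma+\sqrt{A(1+L^2)}+LA+\sqrt2\,\sigma A .
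\]
The tracker makes at most $4m^3N$ value calls and, in expectation, at most $(1+A)(N/m+\hat\sigma^2N^2/m^3)$ forward calls. Each forward call may be replaced by $D$ reverse calls.
\end{lemma}

\begin{proof}
The error of a step (b) or (c) is the added term minus the corresponding increment of $f$. On the noisy coordinates, $w^k-f(y^k)$ is the sum of the error of the last step (a), the errors of at most $P/m$ steps (b), and the errors of at most $m$ steps (c). The first of these has $L^2$ norm at most $\sigma\eta$.

Given the past, the added term in (b) has mean $\int_0^1\nabla f(y^{k-m}+ta)^\top a\,dt=f(y^k)-f(y^{k-m})$. Its $q$ summands are independent, so its variance is at most
\begin{equation}\label{eq:varb}
\frac{\|a\|^2}{q}\Big(\hat\sigma^2+\frac{L^2\|a\|^2}{q^2}\Big)\le\|a\|(\hat\sigma^2\ell+L^2\ell^3)\le(1+L^2)(m\eta)^3\|a\| .
\end{equation}
These errors are martingale differences, and $\E\|a\|\le Am\eta$. Their sum therefore has second moment at most $(P/m)A(1+L^2)(m\eta)^4=A(1+L^2)\eta^2$.

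Step (c) is unbiased if $\lambda=1$. Otherwise, Taylor's formula at $y^{k-1}$ bounds its bias by $\frac L2(\|a\|^2/\lambda+\|a\|^2)\le L\|a\|/m$. Its conditional variance is at most $2\lambda^2\sigma^2/m^3\le2\sigma^2\|a\|^2/m$. Over $m$ steps, the biases contribute at most $LA\eta$ in $L^2$, and the martingale part contributes at most $\sqrt2\,\sigma A\eta$. This proves the error bound.

Steps (a) use $m^3N$ values, steps (c) at most $2m^3N$, and the noiseless coordinates $N$. There are at most $N/m$ steps (b), and each has $\E q\le1+Am\eta/\ell\le(1+A)(1+\hat\sigma^2N/m^2)$.

Finally, for each noisy coordinate $j$, one reverse call gives $\langle Je_j,a\rangle$, where $e_j$ is the $j$th basis vector. These numbers form an unbiased estimate of the noisy coordinates of $\nabla f^\top a$. Its variance is at most $\|a\|^2\sum_j\E\|(J-\nabla f)e_j\|^2\le\hat\sigma^2\|a\|^2$, so \eqref{eq:varb} still holds.
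\end{proof}

We next pass these bounds through the levels.

\begin{lemma}\label{lem:grad}
In Algorithm~\ref{alg:main}, every tracker satisfies the hypothesis of Lemma~\ref{lem:track} with $A\le C$. Moreover, $\rms{z^k-\nabla F(x^k)}\le C\eta$ for all $k$.
\end{lemma}

\begin{proof}
We have $\|x^k-x^{k-1}\|\le\eta$ surely. If the increments of $w_{i+1}$ are at most $A\eta$ in $L^2$, then by Lemma~\ref{lem:track} those of $w_i$ are at most $(LA+2A')\eta$. Backward induction on $i$ proves the first claim.

Fix $k$, and put $y_T=x^k$ and $y_{i-1}=f_i(y_i)$. Since $\rms{w_i^k-y_{i-1}}\le C\eta+L\rms{w_{i+1}^k-y_i}$, we have $\rms{w_{i+1}^k-y_i}\le C\eta$ for $1\le i\le T$. Let $p_0^*=1$ and $p_i^*=\nabla f_i(y_i)p_{i-1}^*$, so that $\|p_i^*\|\le L^i$ and $p_T^*=\nabla F(x^k)$. The sampling error in $p_i$ has conditional variance at most $\eta^2\|p_{i-1}\|^2$. Hence
\[
\rms{p_i-p_i^*}\le\eta\rms{p_{i-1}}+L\rms{p_{i-1}-p_{i-1}^*}+L^i\rms{w_{i+1}^k-y_i},
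\]
and induction on $i$ proves the second claim.
\end{proof}

It remains to choose $m$ according to the budgets.

\begin{theorem}\label{thm:upper}
There is a constant $C$ with the following property. Let $\epsilon\in(0,1]$, $D\ge1$ and $\Nf\ge0$, and suppose that
\[
\Nr\ge C(\epsilon^{-2}+\hat\sigma^2\epsilon^{-4}),\qquad \Nv\ge C\,\Psi(\epsilon,\Nf+\Nr/D).
\]
Then Algorithm~\ref{alg:main}, with suitable $m$ and $\bar m$ and with true or simulated forward calls, reaches accuracy $\epsilon$ with budgets $(\Nv,\Nr,\Nf)$.
\end{theorem}

\begin{proof}
By the chain rule, $\nabla F$ is $C$-Lipschitz. The projection gives $\langle z^k,d^k\rangle\le-\|d^k\|^2$. Also $\tau_k\|d^k\|\le\eta$ and $\tau_k\|d^k\|^2\ge\eta\|d^k\|-\eta^2$. Therefore
\[
F(x^{k+1})\le F(x^k)-\eta\|d^k\|+\eta\|z^k-\nabla F(x^k)\|+C\eta^2 .
\]
Summing over $k$ and using Lemma~\ref{lem:grad}, we obtain, for a constant $C'\ge1$,
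\[
\frac1N\sum_{k<N}\E\big[\|d^k\|+\|z^k-\nabla F(x^k)\|\big]\le\frac{\Delta}{N\eta}+C\eta\le C'\eta .
\]
Take the smallest $\bar m$ for which $C'\eta\le\epsilon$. Then $N\asymp\epsilon^{-2}$, and Step~2 uses at most $\Nr/2$ reverse calls in all.

The remaining budget pays for $\max\{\Nf,\Nr/(2D)\}\ge M/3$ true or simulated forward calls. By Lemma~\ref{lem:track}, the trackers need at most $C(N/m+\hat\sigma^2N^2/m^3)$ of them, and none if $m=\bar m$. Take the smallest $m\le\bar m$ for which this expression is at most $M/3$, and take $m=\bar m$ if there is none. Either $m=1$ or $m/2$ fails the test, so
\[
m^3\le\min\Big\{N^{3/4},\ C\Big(1+\frac{N^3}{M^3}+\frac{\hat\sigma^2N^2}{M}\Big)\Big\}.
\]
The number of value calls is thus at most $4Tm^3N\le C\Psi(\epsilon,M)$.
\end{proof}

\begin{remark}
For given $m$ and $\bar m$, the method uses none of $L$, $\Delta$ and $\sigma$. The set $X$ may be unbounded.
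\end{remark}

\section{Lower Bounds for Randomized Multi-level Methods}\label{sec:lower}
We build a two-level objective $f\circ g$ on $x=(x_1,\dots,x_K)\in(\R^r)^K$, with $x^0=0$ and no constraint. Block $k$ has a hidden descent direction $u_k$. The outer function discloses $u_k$ only when it is queried near a hidden vector $\delta c_{k-1}\in\R^D$. We call the vectors $c_k$ \emph{keys}. As $x_k$ advances along $u_k$, the inner function replaces $c_{k-1}$ by $c_k$ in $n$ small independent pieces. A value call sees the whole key through noise, while a Jacobian sees only one piece.

Let $C_0\ge2$ be a sufficiently large absolute constant. The parameters are $\delta\in(0,1/C_0]$, $h>0$, $\nu\ge0$ and integers $n,K\ge1$, subject to
\begin{equation}\label{eq:par}
h\ge C_0\delta,\qquad \sqrt n\,h^2\ge C_0\delta,\qquad C_0\nu\delta\le\hat\sigma h,\qquad Knh\delta\le1 .
\end{equation}
In particular $Kn\le\delta^{-2}$. In Lemmas~\ref{lem:mux}--\ref{lem:large}, $C$ is an absolute constant that does not depend on $C_0$.

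Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. As $1-\phi$ is nonnegative with bounded second derivative, $(\phi')^2\le C(1-\phi)$. For unit vectors $u_k\in\R^r$, put
\[
\rho(x_k)=\sqrt{\delta^2+\|x_k\|^2},\qquad t_k=t_k(x_k)=\langle u_k,x_k\rangle-\tfrac13\rho(x_k).
\]
Direct differentiation gives
\begin{equation}\label{eq:t}
\tfrac23\le\|\nabla t_k\|\le\tfrac43,\qquad \|\nabla^2t_k\|\le\frac1{3\rho},\qquad \rho\ge\max\{\delta,t_k\},\qquad \langle x_k,\nabla t_k\rangle=t_k+\frac{\delta^2}{3\rho}.
\end{equation}
For $1\le j\le n$, define the gates $\pi_{k,j}=\phi(t_k/h-j)$ for $k\le K$, and $\pi_{K+1,j}=0$. Define the weights
\[
\omega_{k,j}=\pi_{1,j}\cdots\pi_{k,j}\,(1-\pi_{k+1,j}),\qquad 0\le k\le K .
\]
For each $j$, these weights are nonnegative and sum to one. Given pieces $v_{k,j}\in\R^D$, the keys and the inner function are
\[
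c_k=\sum_{j=1}^nv_{k,j},\qquad s(x)=\delta\sum_{j=1}^n\sum_{k=0}^K\omega_{k,j}(x)\,v_{k,j},\qquad g(x)=(x,s(x)).
\]
The outer function is
\[
f(x,w)=\delta\sum_{k=1}^K\Big[\rho(x_k)-3H(t_k)-3\delta\,\psi(w/\delta-c_{k-1})\,A(t_k/\delta)\Big],
\]
where $\psi(z)=\phi(1-16\|z\|^2)$ and
\[
H(t)=\int_{-\infty}^t\phi(\tau/\delta)\,\phi(n+2-\tau/h)\,d\tau,\qquad A(t)=\int_{-\infty}^t\phi(\tau+2)\,\phi(2-\tau)\,d\tau .
\]
Thus $H=0$ on $(-\infty,0]$, $H'=1$ on $[\delta,(n+1)h]$, and $0\le H\le(n+2)h$. Likewise $A'=1$ on $[-1,1]$ and $0\le A\le4$.

The oracle of $f$ is exact. A value call to $g$ returns $(x,s(x)+\sigma\zeta)$ with $\zeta\sim\mathcal N(0,I_D/D)$. A Jacobian sample of $g$ is $\nabla g(x)$ with each $v_{k,j}$ replaced by $v_{k,j}+\nu\zeta_{k,j}$, for independent $\zeta_{k,j}\sim\mathcal N(0,I_D/(nD))$. We call the instance \emph{regular} if $\|v_{k,j}\|\le2/\sqrt n$ for all $k,j$ and $\|c_k-c_l\|\ge1$ for $k\ne l$.

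The first lemma shows that the weights switch among many vectors at a cost in smoothness that does not depend on $K$. We write $\partial_a$ for the derivative in the direction $a=(a_1,\dots,a_K)$.

\begin{lemma}\label{lem:mux}
Fix any $h>0$ and $j\ge1$. Let $I_j=\{k:j<t_k/h<j+1\}$, and let $\mu=\sum_k\omega_{k,j}v_k$ for fixed vectors with $\|v_k\|\le1$. Then the blocks of $\nabla\mu$ and $\partial_a\nabla\mu$ with index outside $I_j$ vanish, and
\[
\|\nabla\mu\|_F^2\le\frac C{h^2},\qquad \|\partial_a\nabla\mu\|_F^2\le\frac C{h^4}\sum_{k\in I_j}\|a_k\|^2 .
\]
\end{lemma}

\begin{proof}
We drop the index $j$. The gate $\pi_k$ depends only on $x_k$, and its derivatives vanish unless $k\in I$. For $k\in I$ we have $\rho\ge h$, so \eqref{eq:t} gives $\|\nabla\pi_k\|\le C\sqrt{1-\pi_k}/h$ and $\|\nabla^2\pi_k\|\le C/h^2$.

The map $\mu$ is affine in each gate. Its derivative with respect to $\pi_l$ is $\mu_l=(\bar v-v_{l-1})\prod_{i<l}\pi_i$, where $\bar v$ is a convex combination of $v_l,\dots,v_K$ that depends only on later gates. Hence $\|\mu_l\|\le2\prod_{i<l}\pi_i$. For $k<l$, the mixed derivative satisfies $\|\mu_{kl}\|\le2\prod_{i<l,\,i\ne k}\pi_i$. Define nonnegative numbers by
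\[
\beta_l^2=(1-\pi_l)\prod_{i<l}\pi_i,\qquad \beta_{kl}^2=\beta_{lk}^2=(1-\pi_k)(1-\pi_l)\prod_{i<l,\,i\ne k}\pi_i\quad(k<l).
\]
In independent trials with success probabilities $\pi_i$, these squares are the probabilities that the first failure is at $l$, and that the first two failures are at $k$ and $l$. So $\sum_l\beta_l^2\le1$ and $\sum_{k<l}\beta_{kl}^2\le1$.

Block $l$ of $\nabla\mu$ is $\nabla\pi_l\,\mu_l^\top$, whose Frobenius norm is at most $C\beta_l/h$. Its derivative along $a$ is
\[
\nabla^2\pi_l\,a_l\,\mu_l^\top+\sum_{k\ne l}\langle\nabla\pi_k,a_k\rangle\nabla\pi_l\,\mu_{kl}^\top ,
\]
whose Frobenius norm is at most $Ch^{-2}(\|a_l\|+\sum_{k\in I\setminus\{l\}}\beta_{kl}\|a_k\|)$. Both vanish for $l\notin I$. Squaring, applying the Cauchy--Schwarz inequality and summing over $l\in I$ gives the bounds.
\end{proof}

\begin{lemma}\label{lem:class}
On a regular instance, $f$, $g$ and their derivatives are $C$-Lipschitz, and $f(g(0))-\inf f\circ g\le21$. The oracles satisfy Assumption~\ref{as:oracle}. Moreover,
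\begin{equation}\label{eq:s}
\|\nabla s\|_F\le\frac{C\delta}h,\qquad \|\partial_a\nabla s\|_F\le\frac{C\delta\|a\|}{\sqrt n\,h^2},\qquad \|\nabla_wf\|\le C\delta .
\end{equation}
\end{lemma}

\begin{proof}
The map $s$ is $2\delta/\sqrt n$ times a sum of $n$ maps as in Lemma~\ref{lem:mux}. The sets $I_j$ are disjoint, so the squared Frobenius norms add. This gives the first two bounds in \eqref{eq:s} and, by \eqref{eq:par}, the claims on $g$. Lemma~\ref{lem:mux} with orthonormal $v_k$ gives $\sum_k\|\nabla\omega_{k,j}\|^2\le C/h^2$. The Jacobian variance is therefore
\[
\frac{\delta^2\nu^2}{n}\sum_{k,j}\|\nabla\omega_{k,j}\|^2\le\frac{C\delta^2\nu^2}{h^2}\le\hat\sigma^2 .
\]

The functions $\psi(w/\delta-c_{k-1})$ have disjoint closed supports, so near any point at most one term of $f$ that involves $\psi$ is nonzero. By \eqref{eq:t}, its gradient has norm at most $C\delta$ and its Hessian has norm at most $C$. The rest of $f$ is separable over the blocks, and the same two bounds hold in each block because $|H''|\le C/\delta$. Hence $\|\nabla^2f\|\le C$ and $\|\nabla f\|\le C\delta\sqrt K\le C$. Finally, $f(g(0))\le K\delta^2$ and $f\ge K\delta^2-3K\delta((n+2)h+4\delta)\ge K\delta^2-21Knh\delta$.
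\end{proof}

The next lemma shows that an algorithm has to reach the last block.

\begin{lemma}\label{lem:large}
On a regular instance, $t_K\le0$ implies $\|\nabla(f\circ g)(x)\|\ge\delta/3$.
\end{lemma}

\begin{proof}
By \eqref{eq:s}, $\|\nabla s\,\nabla_wf\|\le C\delta^2/h\le\delta/9$. Since $1/\sqrt5-1/9>1/3$, it suffices to find $k$ with $\|\nabla_{x_k}f(x,s(x))\|\ge\delta/\sqrt5$. We have
\[
\nabla_{x_k}f=\delta\big(x_k/\rho-\theta_k\nabla t_k\big),\qquad \theta_k=3H'(t_k)+3\psi(s/\delta-c_{k-1})A'(t_k/\delta)\ge0 .
\]
If $\theta_k\ge3$, this vector has norm at least $\delta$ by \eqref{eq:t}. This settles the case in which some $t_k$ lies in $[\delta,(n+1)h]$.

Otherwise let $k$ be the first index with $t_k<\delta$. All gates of earlier blocks equal $1$, and all gates of block $k$ equal $0$. So $s(x)=\delta c_{k-1}$. If $t_k\ge-\delta$, then again $\theta_k\ge3$. If $t_k<-\delta$, then $\langle x_k,\nabla t_k\rangle<0$ by \eqref{eq:t}, so $\langle x_k,\nabla_{x_k}f\rangle\ge\delta\|x_k\|^2/\rho$. Also $t_k\ge-\frac43\|x_k\|-\frac\delta3$ forces $\|x_k\|>\delta/2$. Hence $\|\nabla_{x_k}f\|\ge\delta\|x_k\|/\rho\ge\delta/\sqrt5$.
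\end{proof}

We now bound what can be learned about one key. Set
\[
S=\sigma^2/\delta^2,\qquad R=\tfrac12nD\max\{1,\nu^2\}.
\]

\begin{lemma}\label{lem:key}
Let $v_1,\dots,v_n$ be independent $\mathcal N(0,I_D/(nD))$ vectors. Suppose that a randomized observer adaptively makes, each time with fresh noise,
\begin{itemize}
\item at most $S$ vector observations $\sum_j\alpha_jv_j+\sqrt S\,\zeta$, where $\alpha\in[0,1]^n$ and $\zeta\sim\mathcal N(0,I_D/D)$;
\item at most $R$ scalar observations $\langle b,v_j+\nu\zeta'\rangle$, where $\|b\|=1$ and $\zeta'\sim\mathcal N(0,I_D/(nD))$.
\end{itemize}
Then any estimate $\hat c$ that it forms satisfies $\mathbb P(\|\hat c-\sum_jv_j\|\le1/4)\le e^{-D/13}$.
\end{lemma}

\begin{proof}
The vector $Z=\sqrt{nD}\,(v_1,\dots,v_n)$ is standard Gaussian. Condition on the observer's own randomness. Each choice of $\alpha$, $b$ or $j$ is then a function of earlier observations. By successive conditioning, the posterior of $Z$ is Gaussian, with the covariance that it would have if the realized choices had been fixed in advance.

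A vector observation adds $(nS)^{-1}\alpha\alpha^\top\otimes I_D\preceq I/S$ to the precision matrix. Let $B_j$ be the sum of $bb^\top$ over the scalar observations of $v_j$, and let $P_j$ be the spectral projector of $B_j$ for the interval $[0,\nu^2]$. For $\nu>0$, the posterior covariance of $Z$ is at least
\[
\bigoplus_j(2I+\nu^{-2}B_j)^{-1}\succeq\frac13\bigoplus_jP_j .
\]
For $\nu=0$, the posterior lives on a translate of $\bigoplus_j\ker B_j$ and has precision at most $2I$ there, so the last lower bound still holds.

The ranks of the $B_j$ sum to at most $R$, and so do their traces. Hence at most $R/\max\{1,\nu^2\}=nD/2$ of their eigenvalues exceed $\nu^2$. The matrix $\bar P=\frac1n\sum_jP_j$ thus satisfies $0\preceq\bar P\preceq I$ and $\operatorname{tr}\bar P\ge D/2$. The posterior covariance $\Sigma$ of $\sum_jv_j$ satisfies $3D\Sigma\succeq\bar P$. As $1+t\ge2^t$ on $[0,1]$, we get $\det(I+3D\Sigma)\ge2^{D/2}$.

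A Gaussian vector $Y$ with covariance $\Sigma$ and any mean satisfies $\E e^{-\lambda\|Y\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}$ for $\lambda>0$. Markov's inequality with $\lambda=3D/2$ bounds the posterior probability in question by $e^{3D/32}2^{-D/4}\le e^{-D/13}$.
\end{proof}

The following proposition says that this cost must be paid separately for each of the $K$ keys.

\begin{proposition}\label{prop:chain}
There is an absolute constant $C_1$ with the following property. Let \eqref{eq:par} hold, and let $D\ge C_1\log(1/\delta)$ and $r\ge C_1\log(D/\delta)$. Suppose that, on every regular instance, an algorithm respects the expected budgets $(\Nv,\Nr,\Nf)$ and returns $\bar x$ with $\E\|\nabla(f\circ g)(\bar x)\|\le\delta/12$. If $\Nv\le\delta^{-5}$ and $M=\Nf+\Nr/D\le\delta^{-5}$, then
\begin{equation}\label{eq:core}
\frac{12\,\delta^2\Nv}{\sigma^2}+\frac{24\,M}{n\max\{1,\nu^2\}}\ge K .
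\end{equation}
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:core} fails. Stop the algorithm, with output $0$, if it is about to exceed $12$ times one of its budgets. It then makes at most $W=24D\delta^{-5}$ calls. On a regular instance, Markov's inequality shows that it is stopped with probability at most $1/4$. It also shows that the original output has gradient norm at least $\delta/3$ with probability at most $1/4$. By Lemma~\ref{lem:large}, the output of the stopped algorithm has $t_K>0$ with probability at least $1/2$.

Draw the $u_k$ uniformly from the unit sphere and the $v_{k,j}$ from $\mathcal N(0,I_D/(nD))$, all independently. By the $\chi^2$ tail bounds, the instance is irregular with probability at most $6\delta^{-4}e^{-cD}\le1/4$, where $c$ is absolute. So the output has $t_K>0$ with probability at least $3/8$. We show that this probability is at most $1/4$.

\emph{An auxiliary run.} For $0\le l<K$, obtain the \emph{$l$th truncation} of the instance as follows: for every $k>l$, set the gates $\pi_{k,j}$ to zero and keep only $\rho(x_k)$ in the $k$th term of $f$. The truncation involves no $u_k$ or $v_{k,j}$ with $k>l$, and its outer function does not involve $c_l$. Call a point \emph{$l$-safe} if
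\begin{itemize}
\item[(i)] $t_k\le0$ for all $k>l$, and
\item[(ii)] in the case of a query $(x,w)$ to $f$, $\|w/\delta-c_k\|>1/4$ for $l\le k<K$.
\end{itemize}
At an $l$-safe point, the instance and its $l$th truncation give the same reply for the same noise.

The auxiliary run proceeds in stages $l=0,1,\dots$, and in stage $l$ it answers from the $l$th truncation. Charge one unit for a reverse call to $g$, and $D$ units for a forward call to $g$. A stage ends just after the call at which its number of value calls to $g$ exceeds $S$, or its charge exceeds $R$. The number of completed stages is at most $12\Nv/S+12DM/R$, which is the left side of \eqref{eq:core}. So stage $K$ is never reached. If every query and the output are safe for their stages, then the true run coincides with the auxiliary run, and its output has $t_K\le0$.

\emph{Failure of (i).} Fix $k$ and one of the at most $W+1$ positions in the sequence of queries and output. Before stage $k$, the auxiliary run is independent of $u_k$. Moreover, $t_k>0$ requires $\langle u_k,x_k\rangle>\|x_k\|/3$. By the standard bound on spherical caps, the point in this position violates (i) for this $k$ with probability at most $e^{-r/18}$.

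\emph{Failure of (ii).} Fix $k$ and a position again. Condition on all directions, and on all pieces other than $v_{k,1},\dots,v_{k,n}$. Up to the end of stage $k$, only the calls to $g$ in stage $k$ depend on these $n$ pieces. A value call can be answered from one vector observation as in Lemma~\ref{lem:key}. In the $k$th truncation, the weight of $v_{k,j}$ is $\prod_{i\le k}\pi_{i,j}$. Its gradient vanishes unless
\[
j<\min_{i\le k}t_i/h<j+1,
\]
which holds for at most one $j$, and for none if $k=0$. Thus a Jacobian sample involves at most one of the vectors $v_{k,j}+\nu\zeta_{k,j}$. A reverse call can then be answered from one scalar observation, and a forward call from $D$ of them. The observer of Lemma~\ref{lem:key} can therefore simulate the run up to any query issued in a stage $l\le k$, and use $w/\delta$ as its estimate. So the point violates (ii) for this $k$ with probability at most $e^{-D/13}$.

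Altogether, some point is unsafe with probability at most $(W+1)K(e^{-r/18}+e^{-D/13})$. This is at most $1/4$ when $C_1$ is large, which is the required contradiction.
\end{proof}

We can now show that Theorem~\ref{thm:upper} cannot be improved.

\begin{theorem}\label{thm:lower}
There are constants $c,C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. If an algorithm reaches accuracy $\epsilon$ with budgets $(\Nv,\Nr,\Nf)$, then $\Nv\ge c\,\epsilon^{-2}$. If also $D\ge C\log(1/\epsilon)$, then
\[
\Nv\ge c\,\Psi(\epsilon,\Nf+\Nr/D).
\]
\end{theorem}

\begin{proof}
We embed a pair $(f,g)$ into $T$ levels by setting
\begin{equation}\label{eq:embed}
f_T=\kappa g,\qquad f_{T-1}=\kappa'f(\cdot/\kappa),\qquad f_i(y)=\min\{1,L\}\,y\quad(i<T-1,\ y\in\R).
\end{equation}
For small constants $\kappa,\kappa'\in(0,1]$, Lemma~\ref{lem:class} shows that both assumptions hold. The added levels are exact and carry no information, and $F=\gamma\,f\circ g$ for a constant $\gamma\in(0,1]$. Put $\delta=24\epsilon/\gamma$. Without constraints, Definition~\ref{def:solve} implies $\E\|\nabla F(\bar x)\|\le2\epsilon$, that is, $\E\|\nabla(f\circ g)(\bar x)\|\le\delta/12$.

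For the first claim, embed instead the scalar functions $f(y)=\sqrt{1+y^2}$ and $g(x)=x\pm\delta$, with exact derivatives and $\mathcal N(0,\sigma^2)$ noise on the values of $g$. A gradient smaller than $\delta/3$ forces $|\bar x\pm\delta|<\delta$, so the algorithm identifies the sign with probability at least $3/4$. By Pinsker's inequality, the Kullback--Leibler divergence between the two transcripts is at least $1/2$. By the chain rule, it is at most $2\delta^2\Nv/\sigma^2$. Hence
\begin{equation}\label{eq:floor}
\Nv\ge\sigma^2/(4\delta^2).
\end{equation}

The second claim is trivial if $\Nv>\delta^{-5}$, and it follows from \eqref{eq:floor} if $M>\delta^{-5}$. Assume that neither holds. Whenever $n,h,\nu$ satisfy the first three conditions in \eqref{eq:par}, we have the implication
\begin{equation}\label{eq:impl}
96Mh\delta\le\max\{1,\nu^2\}\quad\Longrightarrow\quad \Nv\ge\frac{\sigma^2}{48\,nh\delta^3}.
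\end{equation}
Indeed, let $K^*=1/(nh\delta)$. If $K^*<1$, use \eqref{eq:floor}. Otherwise apply Proposition~\ref{prop:chain} with $K=\lfloor K^*\rfloor\ge K^*/2$, and note that the second term in \eqref{eq:core} is at most $K^*/4$.

First take
\[
\nu=0,\qquad h=\min\Big\{\sqrt{C_0\delta},\ \frac1{96M\delta}\Big\},\qquad n=\Big\lceil\frac{C_0^2\delta^2}{h^4}\Big\rceil\le\frac{2C_0^2\delta^2}{h^4}.
\]
Then $\Nv\ge ch^3/\delta^5$, by \eqref{eq:impl} if $h\ge C_0\delta$ and by \eqref{eq:floor} otherwise. This gives $\Nv\ge c\min\{\delta^{-7/2},\delta^{-8}M^{-3}\}$.

Next, if $\hat\sigma>0$, take
\[
n=1,\qquad h=\max\Big\{\sqrt{C_0\delta},\ \frac{96C_0^2M\delta^3}{\hat\sigma^2}\Big\},\qquad \nu=\frac{\hat\sigma h}{C_0\delta}.
\]
Then $\nu^2\ge96Mh\delta$, and \eqref{eq:impl} gives $\Nv\ge c\min\{\delta^{-7/2},\hat\sigma^2\delta^{-6}M^{-1}\}$. Since $\delta\asymp\epsilon$, these two bounds and \eqref{eq:floor} prove the theorem.
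\end{proof}

\begin{remark}
The proof allows a forward call to return the whole sampled Jacobian. It therefore also covers methods that use one Jacobian sample in both directions, as the linearized method of \cite{BGN} does. For $\hat\sigma=0$, the theorem shows that a budget $M\le\epsilon^{-3/2}$ does not reduce the order of $\Nv$ at all, and that $\Nv=\mathcal O(\epsilon^{-2})$ requires $M=\Omega(\epsilon^{-2})$.
\end{remark}

Counting all calls equally gives the dependence on the width.

\begin{theorem}\label{thm:total}
Let $\hat\sigma=0$ and let $\epsilon$ be sufficiently small. The least expected total number of calls needed to reach accuracy $\epsilon$ is
\begin{itemize}
\item[(a)] $\Theta(\epsilon^{-2})$ for every $D$, if forward calls are allowed;
\item[(b)] $\Theta(\min\{D,\epsilon^{-2}\}^{3/4}\epsilon^{-2})$ for $D\ge C\log(1/\epsilon)$, if they are not.
\end{itemize}
If $D\ge C\log^4(1/\epsilon)$, both statements remain true for the class in which $d_i\le D$ for all $i$.
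\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper} with $\Nf=\Nr=C\epsilon^{-2}$, and from \eqref{eq:floor}. The upper bound in (b) is Theorem~\ref{thm:upper} with $\Nf=0$ and $\Nr=C\min\{D,\epsilon^{-2}\}^{3/4}\epsilon^{-2}$.

For the lower bound, use \eqref{eq:embed} with $D'=\lfloor\min\{D/2,(C_0\delta)^{-2}\}\rfloor$ noisy coordinates, with $\nu=0$, and with
\begin{equation}\label{eq:choice}
h=C_0D'^{1/4}\delta,\qquad n=\Big\lceil\frac1{C_0^2D'\delta^2}\Big\rceil,\qquad K=\Big\lfloor\frac1{nh\delta}\Big\rfloor .
\end{equation}
Then \eqref{eq:par} holds, and $C_0D'^{3/4}/4\le K\le C_0D'^{3/4}$. Let $Q$ be the total budget. We may assume $Q\le\delta^{-5}$. Proposition~\ref{prop:chain} with $\Nv=\Nr=Q$ and $\Nf=0$ gives
\[
(12\sigma^{-2}+24C_0^2)\,\delta^2Q\ge K,
\]
so $Q\ge cD'^{3/4}\delta^{-2}$. Finally, we can take $r\le C\log(1/\epsilon)$. All dimensions of the instance are then at most $Kr+D'\le CD^{3/4}\log(1/\epsilon)+D/2$, which is at most $D$ under the last hypothesis.
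\end{proof}

The function $g$ above contains an identity block, so $\|\nabla g\|_F$ is large. We finish by showing that the separation persists under a dimension-free Frobenius bound, as assumed in \cite{BGN}.

\begin{proposition}\label{prop:frob}
Let $\hat\sigma=0$ and $D\ge C\log(1/\epsilon)$, with $\epsilon$ sufficiently small. Restrict the class to instances in which $\|\nabla f_i\|_F\le L$ and $\nabla f_i$ is $L$-Lipschitz in the Frobenius norm. Without forward calls, reaching accuracy $\epsilon$ takes at least $c\min\{D^{3/4}\tilde\epsilon^{-2},\tilde\epsilon^{-3}\}$ calls in expectation, where $\tilde\epsilon=\epsilon\log(1/\epsilon)$.
\end{proposition}

\begin{proof}
Use \eqref{eq:choice} with $D'=\lfloor\min\{D,(2C_0\delta)^{-4/3}\}\rfloor$, so that $nh\ge2$. We modify $g$ to pass on only the current block. Let $\tilde\omega_k$ be the weights built from the gates $\phi(t_k-1)$. For $z\in\R^r$, let $\chi(z)=\frac z{\|z\|}\int_0^{\|z\|}\phi(2-\tau)\,d\tau$. This map is the identity on the unit ball, and it and its first two derivatives are bounded by absolute constants. It also satisfies $\nabla\chi(z)^\top z=\lambda\chi(z)$ for some $\lambda=\lambda(z)\in[0,1]$. For a large absolute constant $\Lambda$, define
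\begin{gather*}
U(x)=\delta\sum_{k=1}^K[\rho(x_k)-\Lambda H(t_k)],\qquad Y(x)=\sum_{k=1}^K\tilde\omega_{k-1}\chi(x_k),\qquad \tilde g=(U,Y,s),\\
\tilde f(\upsilon,y,w)=\upsilon-3\delta^2\sum_{k=1}^K\psi(w/\delta-c_{k-1})\,A(t_k(y)/\delta).
\end{gather*}
Only the values of $s$ are noisy.

\emph{Smoothness.} As in Lemma~\ref{lem:class}, the scalar functions $U$ and $\tilde f$ have bounded first and second derivatives, and the initial gap is bounded. Expand $\nabla Y$ and $\partial_a\nabla Y$ by the product rule. Some terms are bounded by Lemma~\ref{lem:mux} with $h=j=1$, applied to the frozen vectors $\chi(x_k)$ or $\nabla\chi(x_k)^\top a_k$. The others have $k$th block $\tilde\omega_{k-1}\nabla\chi(x_k)$, $(\partial_a\tilde\omega_{k-1})\nabla\chi(x_k)$ or $\tilde\omega_{k-1}\partial_{a_k}\nabla\chi(x_k)$. Since $\sum_k\tilde\omega_k^2\le1$ and $\sum_k(\partial_a\tilde\omega_k)^2\le C\|a\|^2$, we get $\|\nabla Y\|\le C$ and $\|\partial_a\nabla Y\|\le C\|a\|$. These matrices have rank at most $r$. Together with \eqref{eq:s}, this shows that $\nabla\tilde g$ is bounded by $C\sqrt r$ and is $C\sqrt r$-Lipschitz in the Frobenius norm.

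\emph{Large gradient.} Let $t_K\le0$. The gradient of $\tilde f\circ\tilde g-U$ has norm at most $C\delta$, independently of $\Lambda$. If some $t_k$ lies in $[\delta,(n+1)h]$, then $\|\nabla U\|\ge(2\Lambda/3-1)\delta$, so $\|\nabla(\tilde f\circ\tilde g)\|\ge\delta$. Otherwise let $k$ be the first index with $t_k<\delta$. As $nh\ge2$, we have $s=\delta c_{k-1}$ and $Y=\chi(x_k)$ near $x$. If $\|x_k\|\le1$, the last paragraph of the proof of Lemma~\ref{lem:large} applies. If $\|x_k\|>1$, use the last identity in \eqref{eq:t} at $x_k$ and at $\chi(x_k)$, and the fact that $A'=0$ on $[2,\infty)$. For small $\delta$, they give
\[
\langle x_k,\nabla_{x_k}(\tilde f\circ\tilde g)\rangle\ge\delta\big(\|x_k\|^2/\rho-\tfrac43\Lambda\delta-7\delta\big)\ge\delta\|x_k\|/2 .
\]
So the conclusion of Lemma~\ref{lem:large} holds.

\emph{Hardness.} Define the $l$th truncation by removing, for $k>l$, the terms $H(t_k)$ and the $k$th summand of $\tilde f$, and by setting both kinds of gates to zero. It has the same dependence on the hidden vectors as before. It agrees with the instance at inner queries that satisfy (i) and at outer queries that satisfy (ii). Since $U$ and $Y$ involve no piece $v_{k,j}$, the proof of Proposition~\ref{prop:chain} applies. As in Theorem~\ref{thm:total}, it gives $Q\ge cD'^{3/4}\delta^{-2}$. Finally, take $r=\lceil3C_1\log(1/\epsilon)\rceil$, and use \eqref{eq:embed} with $\kappa\asymp r^{-1/2}$ and $\kappa'\asymp1/r$. The instance then lies in the restricted class, and $\delta=24\epsilon/\gamma\asymp\tilde\epsilon$.
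\end{proof}

\section{Concluding remarks}\label{sec:conc}
We determined how value samples, reverse products and forward products can be exchanged in stochastic multi-level composition optimization. The forward product in a linearized value estimate carries information that backpropagation can replace only at $D$ times the cost. With exact Jacobians, doing without it multiplies the optimal total complexity by $\min\{D,\epsilon^{-2}\}^{3/4}$.

Three questions remain open. For $D$ below $\log(1/\epsilon)$, our bounds on the total complexity differ by a factor of at most $\log^{3/4}(1/\epsilon)$. Under a dimension-free Frobenius bound, they match up to logarithms for $D\le\epsilon^{-4/3}$, but for wider levels they leave the exponent between $3$ and $7/2$. Finally, we have not optimized the dependence of the constants on $T$.

\end{document}
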